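# Learning Visible Constant-Depth Maximum Entropy Networks from Noisy Side Information in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the model that assigns classes to individual points can be learned efficiently from noisy pairwise constraints. We assume that the two points of a pair are independent and that the probability of a positive constraint is a positive semidefinite kernel. A function is *$c$-visible* if its squared norm for this kernel is at most $1/c$. Class posteriors are visible under the usual class-conditional noise, and also under a family of unknown, instance-dependent noise models.

We give a kernel learning algorithm whose output represents, with small norm and error $\epsilon$, every $c$-visible $k$-class maximum entropy (softmax) model with weights of norm at most $\Lambda$. It uses $(k/c\epsilon)^{O(\log^4\Lambda)}$ time and constraints. The input distribution is arbitrary and the classes may overlap. The algorithm remains quasi-polynomial for constant-depth networks of such models, provided that every unit is visible. Exponential statistical query lower bounds show that neither semidefiniteness nor visibility of the hidden units can simply be dropped.

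## 1. Introduction

Side information usually comes as pairwise constraints, each saying whether two points share a class. Constraints taken from citations or crowd workers are often wrong. Yang, Jin and Jain (2010) showed that a maximum entropy classifier of *pairs*, trained on noisy constraints with known noise rates, approaches the one trained on clean constraints. They used its weights to combine given kernels, and clustered with the result.

This leaves open whether the learned kernel describes the classes. Suppose that the classes of the *points* follow a maximum entropy model $\eta(x)=\operatorname{softmax}(Wx)$. Two points then share a class with probability $\langle\eta(x),\eta(x')\rangle$, and fitting this expression is a non-convex problem. Combining a fixed set of kernels does not suffice, because exponentially many may be needed (Theorem 6).

We show that **a kernel representing the model can be learned from noisy constraints in quasi-polynomial time, for every input distribution**. We require independently drawn points, a positive semidefinite link probability, and visibility of the model. The guarantee has three features.

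- **No separation is needed.** It covers overlapping mixtures from any exponential family with bounded statistics and parameters, such as Ising models. No partition function is computed.
- **The noise is unknown and may depend on the instances.** The algorithm needs only a lower bound on $c$.
- **It extends to networks of constant depth whose units are all visible.** For example, each pair may be compared on one undisclosed unit of the network.

The main tool is a characterization of maximum entropy models by moment constraints (Theorem 1). These constraints can be enforced without knowing which directions of a representation correspond to classes.

Section 2 discusses earlier work. Section 3 presents the algorithm and its guarantees, Section 4 gives lower bounds, and Section 5 concludes. Complete proofs are in the supplementary material after the references.

## 2. Related Work

### 2.1. Learning from Side Information

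**Noisy constraints.** Yang et al. (2010) and Dan et al. (2020) correct for noise in the pair labels. Hsu et al. (2019) and Wu et al. (2020) fit a multiclass posterior through $\langle\eta(x),\eta(x')\rangle$, without a guarantee for the optimization.

**Contrastive learning.** Tosh et al. (2021) and HaoChen et al. (2021) show that a near-minimizer of a pairwise loss gives a useful representation. They do not bound the time needed to find one. Bansal et al. (2025) analyze linear representations of Gaussian mixtures with a shared covariance.

**Multiple views.** Balcan and Blum (2010) efficiently learn two linearly separable classes from conditionally independent views. Song et al. (2014) handle many classes, using three views and well-conditioned mean embeddings.

### 2.2. Learning Nonlinear Models with Kernels

Shalev-Shwartz et al. (2011) learn a sigmoid of norm $\Lambda$ with a fixed kernel in time $\exp(O(\Lambda\log(\Lambda/\epsilon)))$. For $k$ classes with margin $\gamma$, Beygelzimer et al. (2019) separate each class from the rest at cost $\min\{2^{\tilde O(k\log^2(1/\gamma))},2^{\tilde O(\sqrt{1/\gamma}\log k)}\}$. Ge et al. (2019) learn two-layer networks with a full-rank output layer under symmetric inputs. We know of no published distribution-free algorithm for our problem that is quasi-polynomial in both $k$ and $\Lambda$, even for one unit and noise-free constraints.

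Several of our tools are borrowed. The iteration adapts multicalibration (Hébert-Johnson et al., 2018) and its low-degree form (Gopalan et al., 2022), and uses the kernel of Shalev-Shwartz et al. (2011). The rational approximation follows Newman (1964), and we clear denominators as in Beigel et al. (1995). Our hard instances slice a parity by a count, as in Tiegel (2024) and Patel and Vempala (2026).

## 3. Learning from Noisy Side Information

We first give moment constraints that determine a maximum entropy model. We then show how to satisfy them using noisy pairs, and combine the two results.

### 3.1. Notations

Points are drawn from an unknown distribution $\mathcal D$ on $\mathcal X$. A constraint is a triple $(x,x',\widehat y)$, with $x,x'$ independent draws from $\mathcal D$ and $\widehat y\in\{0,1\}$. Constraints are i.i.d. The *link function* is
$$L(x,x')=\Pr(\widehat y=1\mid x,x').$$

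All kernels are positive semidefinite (PSD), with measurable feature maps into separable Hilbert spaces. A kernel is *normalized* if its diagonal is at most one. We write $\|\cdot\|_K$ for the norm of its reproducing kernel Hilbert space, and use three standard facts (Aronszajn, 1950):

- $\|h\|_K\le\nu$ if and only if $\nu^2K-h\otimes h$ is PSD. Equivalently, $h$ is a linear functional of norm at most $\nu$ applied to a feature map of $K$.
- If $K'-\lambda K$ is PSD and $\lambda>0$, then $\|h\|_{K'}\le\|h\|_K/\sqrt\lambda$.
- $\|hh'\|_{KK'}\le\|h\|_K\|h'\|_{K'}$.

We are given a normalized base kernel $K$ and bounds $k,\Lambda\ge2$. A *maximum entropy unit* is a map $\eta=\operatorname{softmax}(q)$, that is, $\eta_a=e^{q_a}/\sum_be^{q_b}$, with between $2$ and $k$ outputs. It has *depth at most $H$* if each score is a finite sum
$$q_a=\phi_a+\sum_i\lambda_{ai}h_i,\qquad \|\phi_a\|_K+\sum_i|\lambda_{ai}|\le\Lambda,$$
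where the $h_i$ are outputs of units of depth at most $H-1$. At depth one the sum is empty, and the unit is kernel multinomial logistic regression.

Time counts real arithmetic operations, square roots and evaluations of $K$. We use $\log$ for base two, and $\sigma(t)=1/(1+e^{-t})$.

### 3.2. Determining a Maximum Entropy Model by Moment Constraints

The classical moment constraints determine $\eta$ among predictors of softmax form. We cannot impose that form, because pairs do not reveal the class coordinates. The next theorem instead uses moments that involve the predictor itself.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $k,A\ge2$, $\rho\ge1$ and $0<\epsilon\le1/2$, and put*
$$\tau(\epsilon)=\big(\epsilon/(k\rho)\big)^{C_1\log^4A}.$$
*Let $p,q$ be random vectors of the same length, between $2$ and $k$, with $|p_a|\le\rho$ and $|q_a-q_b|\le A$. Let $\eta=\operatorname{softmax}(q)$. If*
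$$\left|\mathbb E\big[(p_a-\eta_a)\,p_a^i\,p_b^j\,(q_a-q_b)^l\big]\right|\le\tau(\epsilon)\,\rho^{i+j}A^l\tag{1}$$
*for all $a\ne b$ and all integers $i,j,l\ge0$, then $\mathbb E\|p-\eta\|_1\le\epsilon$.*

Note that $p$ need not be a probability vector. The required precision is only quasi-polynomial in $A$, although approximating a sigmoid on $[-A,A]$ by a polynomial takes degree $\Omega(A)$. The proof uses a polynomial of logarithmic degree that nearly vanishes on the graph of the model, and shows that it must also nearly vanish at $(p,q)$.

### 3.3. Satisfying the Moment Constraints from Noisy Side Information

We make one assumption about the noise.

**Assumption 1.** *The link function is a PSD kernel. Thus $L(x,x')=\langle f(x),f(x')\rangle$ for an unknown map $f$ into the unit ball of a Hilbert space $\mathcal H$.*

A function $h$ is *$c$-visible* if $\|h\|_L^2\le1/c$. A unit is $c$-visible if its outputs, and those of all the units from which it is built, are $c$-visible. The following models satisfy both conditions. In each, classes are drawn from the units independently given the points.

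- **Class-conditional noise.** Same-class and different-class pairs are reported correctly with probabilities $c_+$ and $c_-$, where $c=c_++c_--1>0$. Then $L=1-c_-+c\langle\eta(x),\eta(x')\rangle$. This is the noise model of Yang et al. (2010).
- **Confusable classes.** Classes $a,b$ are linked with probability $B_{ab}$, where $B\succeq cI$.
- **Instance-dependent noise.** A pair is linked with probability $\beta(x,x')+\nu(x,x')\mathbf 1[\text{same class}]$, where $\beta$ and $\nu-c$ are unknown kernels. Visibility follows because products of kernels are PSD.
- **Undisclosed criteria.** Each pair is compared on one of the $m$ units of a network, chosen uniformly and not revealed. Here $c=1/m$.

The algorithm maintains functions $g_1,\dots,g_t:\mathcal X\to[-1,1]$, a map $\alpha_t:\mathcal X\to\mathbb R^t$ and a normalized kernel $\widehat K_t$. It uses the test kernel
$$\kappa_t=\frac1{2-\bar K_t}=\sum_{n\ge0}2^{-n-1}\bar K_t^{\,n},\qquad \bar K_t=\frac{K+\widehat K_t}2.\tag{2}$$

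**Algorithm.** Given $\tau\in(0,1)$, set $T=\lceil480/\tau^4\rceil$, $\zeta=(12T^3)^{-2}$ and $\widehat K_0=0$. For $t=0,\dots,T-1$:

1. Draw $z_t\sim\mathcal D$ and put $g_{t+1}=\kappa_t(\cdot,z_t)$.
2. Let $\Gamma_{ij}=\mathbb E[\widehat y\,g_i(x)g_j(x')]$ for $i,j\le t+1$, and let $\mu=\mathbb E[g_{t+1}\alpha_t]$. From fresh constraints, compute estimates that satisfy, with probability at least $1-1/(20T)$,
$$\Gamma\preceq\widehat\Gamma\preceq\Gamma+\zeta I,\qquad\|\widehat\mu-\mu\|\le\zeta.\tag{3}$$
3. Put $\alpha'=(\alpha_t-g_{t+1}\widehat\mu,\ g_{t+1})$ and
$$\alpha_{t+1}=\frac{\alpha'}{\max\{1,(\alpha'^\top\widehat\Gamma\alpha')^{1/2}\}},\qquad \widehat K_{t+1}(x,x')=\alpha_{t+1}(x)^\top\widehat\Gamma\,\alpha_{t+1}(x').$$

Output $\widehat K=\widehat K_t$ for a uniformly random $t\in\{0,\dots,T-1\}$, and write $\kappa=\kappa_t$.

**Theorem 2.** *Under Assumption 1, the algorithm uses $\operatorname{poly}(1/\tau)$ time and constraints, and $\widehat K$ can be evaluated in that time. With probability at least $0.9$, there is a map $F:\mathcal X\to\mathcal H$ such that*

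*(a) $\widehat K(x,x')-\langle F(x),F(x')\rangle$ is PSD, with diagonal at most $\tau^2$;*

*(b) $\|\mathbb E[s\,(f-F)]\|\le\tau\|s\|_\kappa$ for every $s$ of finite norm.*

The algorithm never computes $F$. Part (b) tests all directions at once, which is why the class coordinates are not needed.

### 3.4. Analysis and Application to Kernel Learning

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Suppose that Assumption 1 holds. Given $k,\Lambda,H$, $c\in(0,1]$ and $\epsilon\in(0,1/2]$, the algorithm can be run with time and number of constraints at most*
$$\Big(\frac{k}{c\epsilon}\Big)^{C\log^4\Lambda}\quad\text{if }H=1,\qquad\qquad\Big(\frac{k}{c\epsilon}\Big)^{(C\log(\Lambda/c))^{4H}}\quad\text{in general},$$
*where $C$ is an absolute constant, so that the following holds with probability at least $0.9$. Simultaneously for every $c$-visible unit $\eta$ of depth at most $H$, there are functions $p_a$ with*
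$$\|p_a\|_{\widehat K}^2\le1/c,\qquad\mathbb E\|p-\eta\|_1\le\epsilon.$$

The normalized kernel $\widehat K$ thus meets the same norm bound as the unknown link function. The width of the network enters only through $\Lambda$ and $c$.

In general one cannot ask for the outputs $\eta_a$ themselves. For $k\ge3$, rotating a nearly uniform posterior about the center of the simplex preserves all same-class probabilities. The link function, however, can be recovered when the network determines it.

**Corollary 4.** *Let $h$ list the outputs of all $m$ units of a network of depth at most $H$. Suppose that $L(x,x')=h(x)^\top Bh(x')$, where $B\succeq cI$ is unknown and $B_{ii}\le1$. With probability at least $0.9$, the kernel of Theorem 3 satisfies $\mathbb E|\widehat K-L|\le3m\epsilon$.*

Consider one unit under class-conditional noise with known rates. Then $(\widehat K-1+c_-)/c$ is within $3\epsilon/c$, in mean, of the true same-class probability. The learned kernel also supports clustering and classification.

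**Corollary 5.** *Let the class $Y$ of $x$ be drawn from $\eta(x)$, and let $\mathrm{err}^*$ be the Bayes error. With probability at least $0.9$, the kernel of Theorem 3 has the following properties.*

*(a) Suppose that $\eta$ has depth one and the noise is class-conditional, with $c_++c_--1\ge c$. Take any partition into $k$ clusters whose population $k$-means cost for $\widehat K$ is at most $\gamma\cdot\mathrm{OPT}+\epsilon$. Naming each cluster by its most frequent class gives error at most $8(\gamma+1)(\mathrm{err}^*+2\epsilon/c)$.*

*(b) Suppose that $\eta$ is any $c$-visible unit of depth at most $H$. From $n$ labeled points, least squares with $\widehat K$ gives a classifier of expected error at most $\mathrm{err}^*+O\big((\epsilon/\sqrt c+k/(c\sqrt n))^{1/2}\big)$.*

As an application, let class $a$ have weight $w_a\ge w$ and density $\exp(\theta_a\cdot\varphi(x)-\psi_a)$ with respect to an unknown common measure. Assume that $\|\varphi\|\le1$ and $\|\theta_a\|\le R$. Then $|\psi_a-\psi_1|\le2R$, and the posterior has scores $\theta_a\cdot\varphi+\ln w_a-(\psi_a-\psi_1)$. It is therefore a depth-one unit for $K=(1+\varphi(x)\cdot\varphi(x'))/2$, with $\Lambda=O(R+\log(1/w))$.

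For Ising models on $d$ spins with couplings and fields bounded by $J$, we may take $R=Jd^2$. Under class-conditional noise, Corollaries 4 and 5 then apply in quasi-polynomial time, with no condition on the graphs, mixing times or overlaps.

## 4. Lower Bounds

A statistical query (Kearns, 1998) returns the expectation of a $[-1,1]$-valued function of a constraint, up to an adversarial error called the tolerance. Our algorithm uses the pair labels only through such expectations.

Let $d$ be a large odd integer, let $\mathcal D$ be uniform on $\{0,1\}^d$, and let $K=(1+x\cdot x')/(d+1)$. A normalized kernel *serves* a unit $\eta$ if there are functions $p_a$, of norm at most $2^{d/10}$ for that kernel, with $\mathbb E\|p-\eta\|_1\le1/2$.

**Theorem 6.** *For $k=d+1$ and $\Lambda=O(d^4)$, there are depth-one units $\eta^S$ and depth-two units $\xi^S$, indexed by $S\subseteq[d]$, with the following properties.*

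*(a) If every $\eta^S$ is served by a nonnegative combination of kernels from a fixed dictionary, then the dictionary has at least $2^{d/2}$ members.*

*(b) There is a known symmetric $B\in[0,1]^{k\times k}$, with $\|B^{-1}\|\le2(k+1)$, for which the following holds. Let $S$ be uniform and $L=\eta^S(x)^\top B\eta^S(x')$. An algorithm making at most $2^{d/10}$ queries of tolerance $2^{-d/10}$ outputs a kernel serving $\eta^S$ with probability $2^{-\Omega(d)}$.*

*(c) The same query lower bound holds for serving $\xi^S$ when $L=\langle\xi^S(x),\xi^S(x')\rangle$.*

In contrast to (a), Theorem 3 serves $\eta^S$ in time $d^{O(\log^4d)}$ under class-conditional noise with constant $c$. By (b), invertibility of the noise cannot replace semidefiniteness. By (c), even perfect constraints on the output of a network cannot replace visibility of its hidden units.

## 5. Conclusions

Noisy constraints on independent pairs suffice to learn, in quasi-polynomial time, a kernel representing every visible maximum entropy network of constant depth. The input distribution is unrestricted, but the link function must be PSD and the model must be correctly specified. The number of constraints is also quasi-polynomial, and we make no claim of practical efficiency. Polynomial bounds and growing depth remain open.

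## Supplementary Material

### A. Proof of Theorem 1

Let $e_n(t)=\sum_{i<n}t^i/i!$. Taylor's theorem and $(2|t|)^n/n!\le e^{2|t|}$ give, for all real $t$,
$$|e^t-e_n(t)|\le2^{-n}e^{3|t|}.\tag{4}$$
For a polynomial $s=\sum s_{ijl}u^iv^jt^l$, define its *weight* by
$$W(s)=\sum|s_{ijl}|\rho^{i+j}A^l.$$
The weight is subadditive and submultiplicative. It bounds $|s|$ when $|u|,|v|\le\rho$ and $|t|\le A$.

**Lemma 7.** *For every integer $m\ge1$, there are polynomials $P(t),Q(t)$ of weight $2^{O(m\log^2A)}$ such that $Q\ge1$ and $|P/Q-\sigma|\le2^{1-m}$ on $[-A,A]$.*

*Proof.* Put $U(t)=\prod_{i=0}^{\lceil\log A\rceil}(1+2^{-i}t)^{2m}$, and define
$$\sigma_0=\frac{e_{10m}(t/2)^2}{1+e_{10m}(t/2)^2},\qquad\sigma_1=\frac{U(t)}{U(t)+U(-t)},\qquad\chi=\frac1{1+(t/(2m))^{2m}}.$$
All three take values in $[0,1]$ and have denominators at least one.

The map $y\mapsto y^2/(1+y^2)$ is 1-Lipschitz. By (4), $|\sigma_0-\sigma|\le2^{-10m}e^{6m}\le2^{-m}$ for $|t|\le4m$.

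For $1\le t\le A$, some $2^{-i}t$ lies in $[1/2,1]$. Its factor in $U(-t)/U(t)$ is at most $9^{-m}$, and the other factors are at most one. By symmetry, $|\sigma_1-\sigma|\le9^{-m}+e^{-m}\le2^{-m}$ for $m\le|t|\le A$.

Finally, $1-\chi\le4^{-m}$ for $|t|\le m$, and $\chi\le4^{-m}$ for $|t|\ge4m$. Hence $\chi\sigma_0+(1-\chi)\sigma_1$ has error at most $2^{1-m}$. Write it as $P/Q$, where $Q$ is the product of the three denominators. Both polynomials have degree $O(m\log A)$. Their absolute coefficient sums are $2^{O(m)}$, since $U(1)\le e^{4m}$. ∎

Set $N=k\rho/\epsilon\ge4$, $\theta=\epsilon/(20k^3\rho)$ and $\tau=\tau(\epsilon)$. Let $n$ be the least integer with
$$4^n\ge N(4\rho/\theta)^{14},\tag{5}$$
and put $\delta=(2A)^{-2n}$. Then $n=O(\log N)$ and $3\delta\le\theta$.

Fix $a\ne b$ and write $u=p_a$, $v=p_b$, $t=q_a-q_b$. Define
$$\Delta=u-(u+v)\sigma(t)=\frac{u-e^tv}{1+e^t}=\frac{p_a\eta_b-p_b\eta_a}{\eta_a+\eta_b}.$$
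Call the pair $(a,b)$ *bad* if $|u|$, $|v|$ and $|\Delta|$ all exceed $\theta$.

**Step 1: a polynomial that detects bad pairs.** Let
$$G=\theta^{-14}(uv)^6\Big[(u-e_n(t)v)^2+(v-e_n(-t)u)^2\Big]\ge0.$$
We claim that
$$|\Delta|\le3\delta\ \Rightarrow\ G\le1/N,\qquad\qquad(a,b)\text{ bad}\ \Rightarrow\ G\ge1.\tag{6}$$

For the first claim, consider
$$(u_0,v_0)=(u+v)\big(\sigma(t),\sigma(-t)\big)=(u-\Delta,\ v+\Delta).$$
This point lies in $[-2\rho,2\rho]^2$, and satisfies $u_0=e^tv_0$ and $|u_0v_0|\le(2\rho)^2e^{-|t|}$. The decay of $(u_0v_0)^6$ cancels the growth of the squared error in (4), so
$$\theta^{14}G(u_0,v_0,t)\le2(2\rho)^{14}4^{-n}.$$
For fixed $t$, $\theta^{14}G$ is a form of degree 14 in $(u,v)$. Its absolute coefficient sum is at most $8A^{2n}$, because $|e_n(\pm t)|\le A^n$. Moving from $(u_0,v_0)$ to $(u,v)$ changes it by at most
$$14\cdot8A^{2n}(2\rho)^{13}\cdot3\delta=336(2\rho)^{13}4^{-n}.$$
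Thus $G\le(4\rho/\theta)^{14}4^{-n}\le1/N$.

For the second claim, assume $t\ge0$ by the symmetry $(u,v,t)\mapsto(v,u,-t)$. Since $(uv)^6>\theta^{12}$, it suffices to show that $|u-e_n(t)v|\ge\theta$. Suppose not. Then $e_n(t)<2\rho/\theta$.

Put $t_0=\ln(4\rho/\theta)$. By (4) and (5), the error of $e_n$ on $[0,t_0]$ is at most $\theta/\rho\le1$. Hence $e_n(t_0)\ge2\rho/\theta$. As $e_n$ is increasing on $[0,\infty)$, we get $t<t_0$. It follows that $|u-e^tv|<2\theta$ and $|\Delta|<\theta$, a contradiction.

**Step 2: bad pairs are rare.** Take $P,Q$ from Lemma 7 with error at most $\delta/(2\rho)$. This needs $m=O(\log N\log A)$, so $W(P),W(Q)\le N^{O(\log^3A)}$. Define
$$D=u-(u+v)P/Q,\qquad D_0=\eta_a-(\eta_a+\eta_b)P/Q.$$
Then $|D-\Delta|\le\delta$ and $|D_0|\le\delta$. Choose an integer $J=O(\log^3A)$ with $N^{-J}W(Q)^2\le\theta/(2k^2)$, and let
$$Z=G^JQ^2D(D-D_0).$$

We first bound $Z$ from below. If $|\Delta|>3\delta$, then $|D|>2\delta$ and $D(D-D_0)\ge\delta^2$. In this case $Z\ge0$, and (6) gives $Z\ge\delta^2$ when the pair is bad. If $|\Delta|\le3\delta$, we use $D(D-D_0)\ge-D_0^2/4\ge-\delta^2$ together with $G\le1/N$. In all cases,
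$$Z\ge\delta^2\Big(\mathbf 1[(a,b)\text{ bad}]-\frac\theta{2k^2}\Big).\tag{7}$$

Next, clearing denominators gives
$$Z=G^J\big((Q-P)u-Pv\big)\Big((Q-P)(p_a-\eta_a)-P(p_b-\eta_b)\Big).$$
Since $W(G)\le N^{O(\log A)}$, the polynomials multiplying $p_a-\eta_a$ and $p_b-\eta_b$ have weight $N^{O(\log^4A)}$. Applying (1) to $(a,b)$ and $(b,a)$ yields $|\mathbb EZ|\le\tau N^{O(\log^4A)}$. Also $\delta^{-2}=N^{O(\log A)}$. For large enough $C_1$, (7) therefore implies
$$\Pr\big((a,b)\text{ bad}\big)\le\theta/k^2.$$

**Step 3: recovering the posterior.** The cases of (1) of degree at most one give
$$\mathbb E\langle p,p-\eta\rangle\le k\rho\tau,\qquad\mathbb E\Big(\sum_ap_a-1\Big)^2=\sum_a\mathbb E\Big[(p_a-\eta_a)\Big(\sum_bp_b-1\Big)\Big]\le2k^2\rho\tau.$$
For large enough $C_1$ we have $2k^2\rho\tau\le\theta^3$. So, with probability at least $1-2\theta$, no pair is bad and $|\sum_ap_a-1|\le\theta$. Work on this event.

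The set $I=\{a:|p_a|>\theta\}$ is nonempty. Write $\eta(I)$ and $p(I)$ for sums over $I$, and put $\pi_a=\eta_a\mathbf 1[a\in I]/\eta(I)$. For $a,b\in I$ we have $|p_a\eta_b-p_b\eta_a|\le\theta\,\eta(I)$. Summing over $b\in I$ gives $|p_a-\pi_ap(I)|\le k\theta$. Since $|p(I)-1|\le(k+1)\theta$, and $|p_a|\le\theta$ outside $I$,
$$\|p-\pi\|_1\le3k^2\theta.$$
Moreover,
$$\langle\pi,\pi-\eta\rangle=\|\pi\|_2^2\,(1-\eta(I))\ge\frac{\|\pi-\eta\|_1}{2k}.$$
The difference between $\langle p,p-\eta\rangle$ and $\langle\pi,\pi-\eta\rangle$ is $\langle p-\pi,p+\pi-\eta\rangle$, which is at most $6k^2\rho\theta$ in absolute value. Hence
$$\|p-\eta\|_1-2k\langle p,p-\eta\rangle\le15k^3\rho\theta.$$
Outside the event, the left side is at most $k\rho+1+k/2\le2k\rho$, because $\langle p,p-\eta\rangle\ge-1/4$. Taking expectations,
$$\mathbb E\|p-\eta\|_1\le2k^2\rho\tau+15k^3\rho\theta+4k\rho\theta\le\epsilon.\qquad∎$$

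### B. Proof of Theorem 2

Let $I_t$ indicate that (3) holds in the first $t$ rounds.

**Size and cost.** The map $\alpha\mapsto\alpha-g\,\mathbb E[g\alpha]$ is a contraction in $L^2(\mathcal D)$ whenever $|g|\le1$. The normalization only shrinks $\alpha'$. By induction, when $I_t=1$,
$$\|\alpha_t\|_{L^2}\le2t,\qquad\sup_x\|\alpha_t(x)\|\le2t^2,$$
and the same bounds hold before normalization. The second bound uses $\|\widehat\mu\|\le2t+\zeta$ at the next step.

Hoeffding's inequality now gives (3) from $\operatorname{poly}(T)$ constraints. For $\widehat\Gamma$, estimate $\Gamma$ symmetrically to operator norm error $\zeta/2$ and add $(\zeta/2)I$. If the result is not PSD, the round has failed and we replace it by zero. Replaying the stored rounds evaluates $\alpha_t$ at a new point in time $\operatorname{poly}(T)$.

**Part (a).** Put $v_i=\mathbb E[g_if]$ and $F_t=\sum_{i\le t}\alpha_{t,i}v_i$. Independence of $x$ and $x'$ gives $\Gamma_{ij}=\langle v_i,v_j\rangle$. Therefore
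$$\widehat K_t(x,x')-\langle F_t(x),F_t(x')\rangle=\alpha_t(x)^\top(\widehat\Gamma-\Gamma)\alpha_t(x').$$
When $I_t=1$, this is PSD with diagonal at most $4T^4\zeta\le\tau^2$. In particular $\|F_t(x)\|\le1$.

**Progress.** Define
$$r_t(z)=\mathbb E_x\big[\kappa_t(x,z)(f(x)-F_t(x))\big],\qquad V_t=\mathbb E\|f-F_t\|^2.$$
Suppose that $I_{t+1}=1$, and write $r=r_t(z_t)$ and $g=g_{t+1}$. Since $\mathbb Eg^2\le1$,
$$\mathbb E\|f-F_t-gr\|^2\le V_t-\|r\|^2.$$
Projecting $F_t+gr$ onto the unit ball can only decrease the left side.

We compare $F_{t+1}$ with this projection. The vector $F'=\sum_i\alpha'_iv_i$ is within $\sqrt T\zeta$ of $F_t+gr$. By (3), the number $(\alpha'^\top\widehat\Gamma\alpha')^{1/2}$ lies between $\|F'\|$ and $\|F'\|+2T^2\sqrt\zeta$. So $F_{t+1}$ is within $2T^2\sqrt\zeta$ of the projection of $F'$. It is therefore within $3T^2\sqrt\zeta=1/(4T)$ of the projection of $F_t+gr$. Squared distances within the unit ball are 4-Lipschitz, and hence
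$$V_{t+1}\le V_t-\|r_t(z_t)\|^2+1/T.$$
Since $V_0\le1$, summing gives $\sum_{t<T}I_{t+1}\|r_t(z_t)\|^2\le2$. The first failed round adds at most 4, so $\sum_{t<T}I_t\|r_t(z_t)\|^2\le6$.

**Part (b).** Let $M_t$ be the operator $s\mapsto\mathbb E[s(f-F_t)]$ on the Hilbert space of $\kappa_t$. When $I_t=1$, its Hilbert–Schmidt norm satisfies
$$\|M_t\|_{HS}^2=\mathbb E_z\langle r_t(z),f(z)-F_t(z)\rangle\le2\big(\mathbb E_z\|r_t(z)\|^2\big)^{1/2}.$$
The point $z_t$ is independent of the earlier rounds, so $\sum_{t<T}\mathbb E[I_t\|M_t\|_{HS}^4]\le24$. For uniform $t$, Markov's inequality gives
$$\Pr(I_t=1,\ \|M_t\|_{HS}>\tau)\le\frac{24}{T\tau^4}\le0.05.$$
Finally, $\Pr(I_t=0)\le0.05$. ∎

### C. Proof of Theorem 3

Let $\rho=2/\sqrt c$. Let $A=4\Lambda$ if $H=1$, and $A=4\Lambda/\sqrt c$ otherwise. With $\tau(\cdot)$ from Theorem 1, define
$$\epsilon_H=\epsilon,\qquad\epsilon_{\ell-1}=\frac{\tau(\epsilon_\ell/2)}{2k\Lambda}.$$
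Run the algorithm with parameter $\sqrt c\,\epsilon_0$. Each step of the recursion multiplies $\log(k\rho/\epsilon_\ell)$ by $O(\log^4A)$, which gives the stated cost.

Assume the event of Theorem 2. For a $c$-visible function $h=\langle u,f\rangle$, with $\|u\|\le c^{-1/2}$, put $p_h=\langle u,F\rangle$. Then
$$\|p_h\|_{\widehat K}\le c^{-1/2},\qquad|\mathbb E[(p_h-h)s]|\le\epsilon_0\|s\|_\kappa.\tag{8}$$
We prove by induction on $\ell$ that every $c$-visible unit $\eta$ of depth at most $\ell$ satisfies $\mathbb E\|p-\eta\|_1\le\epsilon_\ell$, where $p_a=p_{\eta_a}$.

Replace each input $h_i$ in the scores of $\eta$ by $p_{h_i}$. Call the new scores $\tilde q$, and put $\tilde\eta=\operatorname{softmax}(\tilde q)$. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so the induction hypothesis gives
$$\mathbb E\|\tilde\eta-\eta\|_1\le\sum_a\mathbb E|\tilde q_a-q_a|\le k\Lambda\epsilon_{\ell-1}.\tag{9}$$
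For $\ell=1$ there are no inputs to replace, and (9) is trivial.

Let $\bar K=(K+\widehat K)/2$. Then $\|p_a\|_{\bar K}\le\rho/\sqrt2$ and $\|\tilde q_a-\tilde q_b\|_{\bar K}\le A/\sqrt2$. By (2), the monomial $s=p_a^ip_b^j(\tilde q_a-\tilde q_b)^l$ satisfies
$$\|s\|_\kappa\le\sqrt2\,\rho^{i+j}A^l,\qquad|s|\le\rho^{i+j}A^l.$$
Combining (8) and (9),
$$|\mathbb E[(p_a-\tilde\eta_a)s]|\le(\sqrt2\epsilon_0+k\Lambda\epsilon_{\ell-1})\rho^{i+j}A^l\le\tau(\epsilon_\ell/2)\rho^{i+j}A^l.$$
Theorem 1 gives $\mathbb E\|p-\tilde\eta\|_1\le\epsilon_\ell/2$. The right side of (9) is also at most $\epsilon_\ell/2$, which completes the induction. ∎

### D. Proofs of Corollaries 4 and 5

**Corollary 4.** Take $f=B^{1/2}h$. Each $h_i$ is a linear functional of $f$ with squared norm $(B^{-1})_{ii}\le1/c$, so every unit is $c$-visible. In the preceding proof, $F=B^{1/2}(p_{h_i})_i$. The columns of $B^{1/2}$ have norm at most one, so $\mathbb E\|F-f\|\le m\epsilon$. By Theorem 2(a),
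$$\mathbb E|\widehat K-L|\le2m\epsilon+\epsilon^2\le3m\epsilon.\qquad∎$$

**Corollary 5(a).** Here $B=(1-c_-)\mathbf 1\mathbf 1^\top+c'I$, with $c'=c_++c_--1\ge c$. Let $b_a$ be the columns of $B^{1/2}$. Distinct columns have squared distance $2c'$, and $f(x)=\mathbb E[b_Y\mid x]$. Also
$$\mathbb E\|f-b_Y\|^2=c'\,\mathbb E(1-\|\eta\|_2^2)\le2c'\,\mathrm{err}^*.$$
By Theorem 2(a), $\widehat K$ has a feature map $\Psi=(F,F^\perp)$ with $\|F^\perp\|\le\epsilon$. Pad $f$ and the $b_a$ with zeros. The preceding proof gives $\mathbb E\|\Psi-f\|^2\le3\epsilon$, so
$$\mathbb E\|\Psi-b_Y\|^2\le V:=3\epsilon+2c'\,\mathrm{err}^*.$$
In particular $\mathrm{OPT}\le V$. If $z(x)$ is the center of the cluster of $x$, then
$$\mathbb E\|z(x)-b_Y\|^2\le2(\gamma V+\epsilon)+2V.$$
Name each center by its nearest $b_a$. A wrong name forces $\|z(x)-b_Y\|^2\ge c'/2$, and Markov's inequality gives the claimed bound. Naming by the most frequent class is no worse. ∎

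**Corollary 5(b).** For each $a$, fit $\mathbf 1[Y=a]$ by least squares over the ball of radius $c^{-1/2}$ for $\widehat K$. This ball has Rademacher complexity at most $(cn)^{-1/2}$, and the loss is $O(c^{-1/2})$-Lipschitz on it. The expected excess risk is therefore $O(1/(c\sqrt n))$ (Bartlett and Mendelson, 2002).

The functions of Theorem 3 satisfy $\mathbb E\|p-\eta\|_2^2\le2\epsilon/\sqrt c$. So the fitted vector $\widehat p$ satisfies
$$\mathbb E\|\widehat p-\eta\|_2^2\le2\epsilon/\sqrt c+O\big(k/(c\sqrt n)\big).$$
Predicting its largest coordinate has excess error at most $2\,\mathbb E\|\widehat p-\eta\|_2$. ∎

### E. Proof of Theorem 6

Write $|x|_S=\sum_{i\in S}x_i$ and $\chi_S(x)=(-1)^{|x|_S}$. Give $\eta^S$ the affine scores
$$q_a=2d\,(2a|x|_S-a^2),\qquad a=0,\dots,d.$$
They have norm $O(d^4)$, and $\eta^S_a\propto\exp(-2d(|x|_S-a)^2)$. Thus $\eta^S$ puts mass at least $1-e^{-d}$ on $|x|_S$. Give $\xi^S$ the two scores $\pm d\sum_a(-1)^a\eta^S_a$. It puts mass at least $1-e^{-d}$ on the sign $\chi_S(x)$.

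**One kernel serves few sets.** For a kernel $K'$, define
$$w_S(K')=\mathbb E[\chi_S(x)\chi_S(x')K'(x,x')]\ge0.$$
Parseval's identity gives $\sum_Sw_S(K')=\mathbb EK'(x,x)$.

Suppose that $K'$ serves $\eta^S$ or $\xi^S$. A signed sum of the approximating functions has norm at most $k2^{d/10}$, and has correlation at least $1/2-2e^{-d}\ge1/3$ with $\chi_S$. By Cauchy–Schwarz, for large $d$,
$$w_S(K')\ge(3k)^{-2}2^{-d/5}\ge2^{-d/2}.\tag{10}$$
A kernel with mean diagonal at most one satisfies (10) for at most $2^{d/2}$ sets.

**Part (a).** Scale the nonzero dictionary kernels to have mean diagonal one. A normalized nonnegative combination of them has total coefficient at most one. If it satisfies (10), so does one of its members. Covering all $2^d$ sets therefore needs at least $2^{d/2}$ members.

**Parts (b) and (c).** For (b), let $\Sigma=\operatorname{diag}((-1)^a)$ and $B=(\mathbf 1\mathbf 1^\top+\Sigma)/2$. Since $k$ is even, $\operatorname{tr}\Sigma=0$ and
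$$B^{-1}=2(\Sigma-\Sigma\mathbf 1\mathbf 1^\top\Sigma).$$
This gives $\|B^{-1}\|\le2(k+1)$.

In both parts, $L$ is uniformly within $2e^{-d}$ of $(1+\Phi_S)/2$, where
$$\Phi_S=\chi_S(x)\,\mathbf 1\big[|x|_S=|x'|_S\big]\quad\text{in (b)},\qquad\Phi_S=\chi_S(x)\chi_S(x')\quad\text{in (c)}.$$
We claim that $|\mathbb E[\Phi_S\Phi_{S'}]|\le2^{-|S\triangle S'|}$. In (c) the functions are orthonormal. In (b), with $\omega$ uniform on the complex unit circle,
$$\Phi_S=\mathbb E_\omega\prod_{i\in S}(-\omega)^{x_i}\omega^{-x_i'}.$$
Each factor has modulus one. Its mean over $(x_i,x'_i)$ is $(1-\omega)(1+\bar\omega)/4$, which has modulus at most $1/2$. Expanding both functions in this way and using independence of the coordinates proves the claim.

The Gram matrix of the $\Phi_S$ thus has absolute row sums at most $(3/2)^d$. Hence, for every $|\psi|\le1$,
$$2^{-d}\sum_S\big(\mathbb E[\Phi_S\psi]\big)^2\le(3/4)^d.$$

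Compare the value of a query with its *null value*, obtained when $\widehat y$ is an independent fair coin. The difference is at most $|\mathbb E[\Phi_S\psi]|+4e^{-d}$, for some $|\psi|\le1$ determined by the query. By Markov's inequality, the null value is a valid answer for all but a fraction
$$4(3/4)^d\,2^{d/5}\le4\cdot2^{-d/5}$$
of the sets $S$.

Let the oracle return the null value whenever it is valid, and fix the coins of the algorithm. For all but a fraction $4\cdot2^{-d/10}$ of the sets, the algorithm receives only null values and outputs the same kernel. By (10), that kernel serves at most a fraction $2^{-d/2}$ of the sets. Averaging over the coins completes the proof. ∎
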